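# Tuning the Kernel in a Local Calibration Audit: A Uniform Convergence Bound with Optimal Linear Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel Local Calibration Error (KLCE) of Vashistha and Farahi measures whether a probabilistic classifier can be trusted for inference. Their convergence bound covers one kernel, fixed before the data are seen. We prove a sharper bound that holds simultaneously for all radial kernels and all bandwidth matrices on $d\ge2$ features, with no assumption on the data distribution. With probability $1-\delta$, the error in KLCE is at most of order $\sqrt{(d+\log(1/\delta))/n}$. A bandwidth matrix has $d(d+1)/2$ parameters, and earlier distribution-free bounds for learned kernels give $d^2$ in place of $d$. If the kernels may also oscillate, with frequency up to $\Lambda$ relative to their width, then $d$ becomes $d\log(2+\Lambda)$. A lower bound for all tests matches these rates up to absolute constants. We also obtain a test with finite-sample level that tunes its kernel on the audit sample and attains the minimax detection rate.

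## 1 Introduction

Predicted probabilities are often used as weights to estimate properties of a population. Such estimates can be biased even when the classifier is calibrated on average. Vashistha and Farahi (2025) therefore call a classifier $\mathcal I$-trustworthy when it is calibrated conditionally on the covariates relevant to the inference task. They test this property with an unbiased estimator of $\mathrm{KLCE}^2$. Their Convergence Bound (Theorem 3.6) controls its error at the order $\sqrt{\log(1/\delta)/n}$, and their acceptance region follows from that bound.

**Contributions.** This work (1) extends the Convergence Bound to all anisotropic radial kernels at once, with linear dependence on the dimension, (2) determines the cost of also tuning frequencies, (3) gives a valid test for any tuning rule, (4) proves a matching lower bound, and (5) shows that general stationary kernels cost an additional, unavoidable logarithm.

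**Limitations of a Fixed Kernel.** An auditor rarely knows which directions in covariate space carry the bias, or at what scale. It is natural to learn these from the audit data, and Vashistha and Farahi list the choice of hyperparameters among the limitations of their method. A bound for a fixed kernel does not apply to the learned one. The table compares the available bounds on the estimate of $\mathrm{KLCE}^2$ for a locally calibrated model, with $L=\log(e/\delta)$.

| Result | Kernels covered | Order of the bound |
|---|---|---|
| Vashistha and Farahi (2025) | one fixed kernel | $\sqrt{L/n}$ |
| Concentration of mean embeddings | one fixed kernel | $L/n$ |
| Pseudo-dimension bounds | RBF, all bandwidth matrices | $(d^2+L)/n$ |
| **Theorem 3.1** | all radial profiles, all bandwidth matrices | $(d+L)/n$, optimal |

**Literature Review.** Kernel measures of calibration were developed by Kumar et al. (2018) and Widmann et al. (2019). Lee et al. (2023) study minimax calibration tests under smoothness assumptions. For a fixed kernel, the rate $n^{-1/2}$ for unsquared kernel discrepancies is classical (Gretton et al., 2012) and optimal (Kim and Schrab, 2026; Cribeiro-Ramallo et al., 2026).

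The closest work concerns learned kernels. Srebro and Ben-David (2006) bound the pseudo-dimension of Gaussian kernels with a free bandwidth matrix by $d(d+1)/2$. Ying and Campbell (2010) control the Rademacher chaos of a kernel family by its pseudo-dimension, and Lei and Ding (2014) refine this bound. Sriperumbudur et al. (2009) use the chaos to prove uniform convergence of mean embeddings. Together, these results give the third row of the table, which is the best distribution-free bound we know of. Other uniform bounds rely on bounded parameters or Lipschitz conditions (Liu et al., 2020; Ni and Huo, 2024). Aggregation and pooling adapt over a prescribed collection of kernels; see Schrab (2025).

## 2 Problem Setup

**Notation.** The label is $Y\in\{0,1\}$, the prediction is $\widehat f(Z)\in[0,1]$, and $X$ is the vector of audited covariates. Put $W=(\widehat f(Z),X)$ and $R=Y-\widehat f(Z)$. The audit sample consists of $n\ge2$ independent copies of $(W,Y)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $a_+=\max(a,0)$.

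### 2.1 Local Calibration and KLCE

**Definition 2.1 (Local Calibration).** The model $\widehat f$ is locally calibrated, or $\mathcal I$-trustworthy, if $\mathbb E[Y\mid W]=\widehat f(Z)$ almost surely.

For a bounded, measurable, positive semidefinite kernel $p$, the squared KLCE and its unbiased estimator are

$$
\theta(p)=\mathbb E[RR'\,p(W,W')],\qquad
\widehat\theta(p)=\frac1{n(n-1)}\sum_{i\ne j}R_iR_j\,p(W_i,W_j),
\tag{1}
$$

where $(W',R')$ is an independent copy of $(W,R)$. These are the formulas of Vashistha and Farahi, who take $p$ to be the product of a kernel $k$ on predictions and a kernel $l$ on covariates. Local calibration implies $\theta(p)=0$ for every $p$.

### 2.2 Tunable Kernels

Fix a measurable positive semidefinite kernel $p_0$ with $p_0(w,w)\le1$, and a measurable feature map $\tau(W)\in\mathbb R^d$. The main case is $p_0\equiv1$ and $\tau(W)=W$.

A *radial profile* is a continuous function $\phi$ with $\phi(0)=1$ such that $\phi(\|\cdot\|)$ is positive semidefinite on $\mathbb R^{\max(d,2)}$. Let $\psi_\lambda(t)=\cos(\lambda t)e^{-t^2/2}$.

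**Definition 2.2 (Tunable Family).** For $\Lambda\ge0$, let $\mathcal K_\Lambda$ consist of all probability mixtures of the functions

$$
K(u)=\phi(\|Au\|)\,\psi_\lambda(\langle v,u\rangle),\qquad u\in\mathbb R^d,
\tag{2}
$$

where $\phi$ is any radial profile, $A\in\mathbb R^{d\times d}$, $v\in\mathbb R^d$ and $0\le\lambda\le\Lambda$. Let $\mathcal P_\Lambda$ consist of the kernels

$$
p(w,w')=p_0(w,w')\,K(\tau(w)-\tau(w')),\qquad K\in\mathcal K_\Lambda .
$$

For $d=0$, set $\mathcal P_\Lambda=\{p_0\}$.

No bound is placed on $A$, on $v$, on the features, or on the number of mixture components.

**Example 1.** Taking $v=0$ shows that $\mathcal K_0$ contains the RBF, Laplace, Matérn, inverse multiquadric and Wendland kernels with any bandwidth matrix. In particular, it contains the product of two RBF kernels used by Vashistha and Farahi, for every pair of bandwidths. The first four families are mixtures of Gaussians, and products of Gaussians are Gaussian. Hence all products of kernels from these four families also lie in $\mathcal K_0$.

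**Example 2.** The spectral mixture kernels of Wilson and Adams (2013) have components $\cos\langle\omega,u\rangle\,e^{-u^\top Mu/2}$. For $\Lambda>0$, such a component lies in $\mathcal K_\Lambda$ whenever $\omega\omega^\top\preceq\Lambda^2M$. To see this, take a Gaussian profile, $\lambda=\Lambda$, $v=\omega/\Lambda$ and $A^\top A=M-vv^\top$.

## 3 A Tuned Test Statistic and its Properties

All proofs are in the Supplementary Material. The results are expressed through the rate

$$
\rho(\delta)=\sqrt{\frac{d\log(2+\Lambda)+\log(e/\delta)}{n}} .
$$

### 3.1 Convergence for All Kernels at Once

**Theorem 3.1 (Uniform Convergence Bound).** *Let $d\ge0$, $\Lambda\ge0$ and $\delta\in(0,1)$. For every distribution of $(W,Y)$, with probability at least $1-\delta$, every $p\in\mathcal P_\Lambda$ satisfies*

$$
|\widehat\theta(p)-\theta(p)|\le C\Big(\rho(\delta)\sqrt{\theta(p)}+\rho(\delta)^2\Big)
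\tag{3}
$$

*and*

$$
\Big|\sqrt{\widehat\theta(p)_+}-\sqrt{\theta(p)}\Big|\le C\rho(\delta).
\tag{4}
$$

The case $d=0$ is the known bound for one arbitrary kernel. Since $\theta\le1$ and $|\widehat\theta|\le1$, it implies the Convergence Bound of Vashistha and Farahi up to constants.

For $d\ge1$, the kernel may be chosen after looking at the labels. The same holds for the inference task. On the event of the theorem, every $p\in\mathcal P_\Lambda$ and every function $I$ in its RKHS satisfy, by the Cauchy–Schwarz inequality,

$$
\big|\mathbb E[YI(W)]-\mathbb E[\widehat f(Z)I(W)]\big|
\le\|I\|_p\Big(\sqrt{\widehat\theta(p)_+}+C\rho(\delta)\Big).
$$

The new ingredient in Theorem 3.1 is the following estimate.

**Theorem 3.2 (Chaos Bound).** *Let $d\ge1$, $t_1,\dots,t_n\in\mathbb R^d$ and $|b_{ij}|\le1$. For independent uniform signs $\varepsilon_i$,*

$$
\mathbb E\sup_{K\in\mathcal K_\Lambda}\Big|\sum_{i\ne j}\varepsilon_i\varepsilon_j\,b_{ij}K(t_i-t_j)\Big|\le Cnd\log(2+\Lambda).
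$$

A better estimate of the pseudo-dimension cannot give this result. The values $u^\top Mu$ at the vectors $u=e_i+e_j$, $i\le j$, can be perturbed independently around $M=I$. The Gaussian family therefore does have pseudo-dimension $d(d+1)/2$.

Instead, we write a radial kernel as a smooth function of the probability that $u$ lies in a random slab. We expand that function in a series whose $m$th term is an average of functions of $m^4$ slabs. Each slab has only $d$ parameters. The matrix $A$ affects only the distribution of the slabs, and averaging does not increase the supremum. The coefficients decay fast enough to make the series of bounds converge.

### 3.2 Hypothesis Testing

We consider two statistics, each with a corresponding signal size $\kappa$:

- $T=\widehat\theta(\widehat p)$, where $\widehat p\in\mathcal P_\Lambda$ is chosen by any measurable tuning rule applied to $(W_i,Y_i)_{i\le n}$. Here $\kappa=\sqrt{\theta(\widehat p)}$.
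- $T=\sup_{p\in\mathcal P_\Lambda}\widehat\theta(p)$. Here $\kappa=\sup_{p\in\mathcal P_\Lambda}\sqrt{\theta(p)}$.

The test in Section A.1 calibrates $T$ by resampling labels. It does not use the constant in Theorem 3.1.

**Corollary 3.3 (Confidence Guarantee after Tuning).** *Let $\alpha,\beta\in(0,1)$. For either statistic, the test has level $\alpha$ under local calibration. Under every distribution,*

$$
\mathbb P\big(\kappa>C\rho(\alpha\beta)\ \text{and the test accepts}\big)\le\beta .
$$

**Theorem 3.4 (Lower Bound).** *Let $d\ge1$, $\Lambda\ge0$ and $\alpha,\beta\in(0,1/4]$. Take $p_0\equiv1$, $\widehat f\equiv1/2$ and $\tau(W)=X\sim\mathcal N(0,I_d)$. For every level-$\alpha$ test of local calibration, there is a conditional distribution of $Y$ given $X$ under which $\widehat f$ is calibrated on average,*

$$
\sup_{p\in\mathcal P_\Lambda}\sqrt{\theta(p)}\ge c\min\{1,\rho(\alpha\beta)\},
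$$

*and the Type-II error exceeds $\beta$.*

Thus, for $\epsilon$ below an absolute constant, the worst-case sample size needed to detect that some kernel in $\mathcal P_\Lambda$ has KLCE at least $\epsilon$ is

$$
\Theta\!\left(\frac{d\log(2+\Lambda)+\log(1/\alpha)+\log(1/\beta)}{\epsilon^2}\right).
$$

It also follows that no estimator improves the order of (4) when $\delta\le1/4$ and $\rho(\delta)\le1$. Indeed, an estimator with uniform error $r$ at confidence $1-\delta$ gives a test that detects all signals larger than $2r$, with both errors at most $\delta$.

### 3.3 General Stationary Kernels

Let $K$ be any real, continuous, positive semidefinite function on $\mathbb R^d$ with $K(0)=1$. Letting $\Lambda\to\infty$ in Theorem 3.4 shows that uniform convergence over all such functions is impossible. It becomes possible if $K$ is stable under a change of the overall bandwidth. Define the *sensitivity*

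$$
\sigma(K)=\sup_{u\in\mathbb R^d}\ \sup_{t>0,\ t\ne1}\frac{|K(tu)-K(u)|}{|\log t|}.
$$

**Corollary 3.5.** *Theorem 3.1 remains true when $\mathcal K_\Lambda$ is replaced by $\{K:\sigma(K)\le S\}$ and $\log(2+\Lambda)$ is replaced by $\log((2+S)n)$.*

The factor $\log n$, which is absent for radial kernels, cannot be removed here.

**Proposition 3.6.** *Let $d\ge64$ and $n\ge Cd^{20}$, and take $p_0\equiv1$ and $\tau(W)=X$. There is a locally calibrated model for which*

$$
\mathbb E\sup_{\sigma(K)\le6}|\widehat\theta(K)|\ge c\,\frac{d\log n}{n}.
$$

## 4 Discussion

**Distinction with related work.** The estimator is that of Vashistha and Farahi. The reduction from uniform convergence to a Rademacher chaos follows Ying and Campbell (2010) and Sriperumbudur et al. (2009). Our contributions are the linear chaos bound, its consequences, and the lower bounds. Theorem 3.2 does not involve calibration, so it can also be substituted into those authors' results on two-sample testing and kernel learning.

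The proofs borrow several ideas. Encoding a distance as a collision probability comes from locality-sensitive hashing (Charikar, 2002). Replacing an average by a few sampled terms is familiar from margin theory (Schapire et al., 1998). Representing a smooth function of a probability through coin tosses is the subject of Bernoulli factories (Keane and O'Brien, 1994; Holtz et al., 2011), and Lemma A.1 is an elementary signed version of that idea. Corollary 3.5 uses the Fourier representation behind random features (Rahimi and Recht, 2007). The lower bounds use the second moment method (Ingster and Suslina, 2003) and classical Riesz products.

**Limitations.** Our results are theoretical, and the absolute constants are large. For RBF kernels on a small fixed number of features, the pseudo-dimension bound already has the correct order in $n$, so the gain concerns growing $d$. Maximizing over the bandwidth matrix is a nonconvex problem, for which we give no efficient algorithm. An imperfect optimizer keeps the level of the test, but its power guarantee depends on the kernel it finds.

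## 5 Conclusion

The KLCE estimator converges uniformly over all radial profiles and bandwidth matrices at the rate $\sqrt{d/n}$, and no estimator does better in the worst case. An auditor may therefore learn the full geometry of the kernel from the audit sample. Up to a constant, this takes no more data than learning a single direction.

## A Supplementary Material

### A.1 Resampling Algorithm

We use consistency resampling (Bröcker and Smith, 2007; Vaicenavicius et al., 2019). Fix an integer $B\ge1/\alpha$.

1. Compute $T$ from the audit sample.
2. For $b=1,\dots,B$, keep the $W_i$ and draw independent labels $Y_i^{(b)}\sim\mathrm{Bernoulli}(\widehat f(Z_i))$. Compute the statistic $T_b$ from these labels, repeating the tuning.
3. Reject if $1+\#\{b:T_b\ge T\}\le\alpha(B+1)$.

### A.2 Proofs of the Results

#### A.2.1 Notation and Standard Facts

For a class $\mathcal F$ of functions on $\mathbb R^d$, let $H_{\mathcal F}(s)$ be the logarithm of its $L^2(Q)$ covering number at radius $s$, maximized over finitely supported probability measures $Q$. With $t_i$ and $b_{ij}$ as in Theorem 3.2, put

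$$
\mathcal U(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i\ne j}\varepsilon_i\varepsilon_jb_{ij}f(t_i-t_j)\Big| .
$$

Passing to mixtures of members of $\mathcal F$ does not change $\mathcal U(\mathcal F)$. We use three published facts.

**(F1) Chaining.** If the members of $\mathcal F$ are bounded by $2$ in absolute value, then

$$
\mathcal U(\mathcal F)\le Cn\Big(1+\int_0^1H_{\mathcal F}(s)\,ds\Big).
$$

This is the entropy bound for Rademacher chaos of order two (Nolan and Pollard, 1987; de la Peña and Giné, 1999, Section 5.1). The weights $b_{ij}$ only decrease the relevant $L^2$ distances.

**(F2) Bounded variation.** Let $\mathcal V$ be a linear space of functions of dimension $k\ge1$. Let $h:\mathbb R\to[-1,1]$ have total variation at most $V$, where $V\ge1$. Then

$$
H_{h\circ\mathcal V}(s)\le Ck\log(2V/s),\qquad 0<s\le1 .
$$

This follows by writing $h$ as a difference of monotone functions and applying Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7 of van der Vaart and Wellner (1996).

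**(F3) Schoenberg's theorem (1938).** Let $U$ be uniform on the unit sphere of $\mathbb R^k$, and put $\phi_k(r)=\mathbb E\cos(r\sqrt k\,U_1)$. If $\phi$ is continuous, $\phi(0)=1$ and $\phi(\|\cdot\|)$ is positive semidefinite on $\mathbb R^k$, then $\phi$ is a probability mixture of the functions $r\mapsto\phi_k(sr)$, $s\ge0$.

The scale $s$ can be absorbed into $A$. Hence every member of $\mathcal K_\Lambda$ is a mixture of functions (2) with the single profile $\phi_{\max(d,2)}$. We call these the *basic kernels*.

#### A.2.2 Expansion in Random Slabs

**Lemma A.1.** *Let $F\in C^7[0,1]$ and $N_m=\max(1,m^4)$. There are numbers $c_m$ and functions $g_m:[0,1]\to[-2,2]$, $m\ge0$, such that*

$$
F(q)=\sum_{m\ge0}c_m\,\mathbb E\,g_m\!\Big(\frac{\mathrm{Bin}(N_m,q)}{N_m}\Big)\qquad\text{for all }q\in[0,1].
$$

*Moreover, $g_m$ is $4m^2$-Lipschitz and $|c_m|\le C\|F\|_{C^7}(m+1)^{-7}$.*

*Proof.* The function $\vartheta\mapsto F((1+\cos\vartheta)/2)$ is even, periodic and of class $C^7$. Its cosine series gives

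$$
F(q)=\sum_{m\ge0}c_m\mathsf T_m(2q-1),
$$

where $\mathsf T_m$ is the Chebyshev polynomial. Seven integrations by parts give the bound on $c_m$.

Take $g_0=1$, and let $m\ge1$. The Bernstein operator $\mathcal BP(q)=\mathbb EP(\mathrm{Bin}(N_m,q)/N_m)$ maps the space of polynomials of degree at most $m$ into itself. On this space, Markov's polynomial inequality gives $\|P'\|_\infty\le2m^2\|P\|_\infty$, where the norms are taken on $[0,1]$. By Taylor's formula,

$$
\|\mathcal BP-P\|_\infty\le\frac{\|P''\|_\infty}{8N_m}\le\frac{4m^4}{8N_m}\|P\|_\infty=\frac12\|P\|_\infty .
$$

So $\mathcal B$ is invertible on this space, and its inverse has norm at most $2$. Let $g_m$ be the preimage of $q\mapsto\mathsf T_m(2q-1)$. Then $\|g_m\|_\infty\le2$ and $\|g_m'\|_\infty\le4m^2$. ∎

**Lemma A.2.** *For $d\ge66$, define $F_d(q)=\phi_d(\cot(\pi q/2))$ on $(0,1]$ and $F_d(0)=0$. Then $F_d\in C^7[0,1]$ and $\|F_d\|_{C^7}\le C$, uniformly in $d$.*

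*Proof.* The density of $\sqrt d\,U_1$ is

$$
f_d(s)=a_d\Big(1-\frac{s^2}d\Big)_+^{(d-3)/2},\qquad
a_d=\frac{\Gamma(d/2)}{\sqrt{\pi d}\,\Gamma((d-1)/2)}\le1 .
$$

For $j\le15$ we have $(d-3)/2-j\ge d/4$, so $f_d\in C^{15}(\mathbb R)$. Each differentiation of the power produces an exponent of size at most $d/2$, multiplied by $-2s/d$. Therefore

$$
|f_d^{(j)}(s)|\le C(1+|s|)^j\Big(1-\frac{s^2}d\Big)_+^{(d-3)/2-j}\le C(1+|s|)^je^{-s^2/4}.
$$

Since $\phi_d$ is the Fourier transform of $f_d$, integration by parts gives

$$
|r^j\phi_d^{(k)}(r)|\le\|(s^kf_d)^{(j)}\|_{L^1}\le C,\qquad j\le15,\ k\le7 .
$$

Thus $|\phi_d^{(k)}(r)|\le C(1+r)^{-15}$ for $r\ge0$ and $k\le7$.

With $r=\cot(\pi q/2)$, we have $\partial_q=-\frac\pi2(1+r^2)\partial_r$. It follows that, for $k\le7$,

$$
|F_d^{(k)}(q)|\le C(1+r)^{2k}\max_{j\le k}|\phi_d^{(j)}(r)|\le\frac C{1+r}.
$$

These derivatives are uniformly bounded and tend to zero as $q\to0$, which proves the claim. ∎

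#### A.2.3 The Chaos Bound

*Proof of Theorem 3.2.* It suffices to treat the basic kernels.

**Step 1: the oscillating factor.** Let

$$
\mathcal W=\{\psi_\lambda(\langle v,\cdot\rangle):v\in\mathbb R^d,\ 0\le\lambda\le\Lambda\}.
$$

The total variation of $\psi_\lambda$ is at most $3\Lambda+2$, and $\|\psi_\lambda-\psi_{\lambda'}\|_\infty\le|\lambda-\lambda'|$. Applying (F2) at each point of a grid in $\lambda$ of mesh $s/2$ gives

$$
H_{\mathcal W}(s)\le Cd\log\frac{2+\Lambda}s,\qquad 0<s\le1 .
\tag{5}
$$

If $\mathcal G$ is a class bounded by $2$, the class $\mathcal W\mathcal G$ of pointwise products satisfies

$$
H_{\mathcal W\mathcal G}(s)\le H_{\mathcal W}(s/4)+H_{\mathcal G}(s/2).
\tag{6}
$$

**Step 2: the case $d\ge66$.** Fix $A$. Let $\omega=A^\top\gamma/|\gamma_0|$, where $\gamma\sim\mathcal N(0,I_d)$ and $\gamma_0\sim\mathcal N(0,1)$ are independent. For each $u$, the variable $\langle\omega,u\rangle$ is distributed as $\|Au\|$ times a standard Cauchy variable. Hence

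$$
q(u):=\mathbb P(|\langle\omega,u\rangle|\le1)=\frac2\pi\operatorname{arccot}\|Au\|,
\qquad \phi_d(\|Au\|)=F_d(q(u)).
$$

Let $\omega_1,\omega_2,\dots$ be independent copies of $\omega$. Lemmas A.1 and A.2 give, for every $u$,

$$
\phi_d(\|Au\|)=\sum_{m\ge0}c_m\,\mathbb E\,g_m\Big(\frac1{N_m}\sum_{k=1}^{N_m}\mathbf 1\{|\langle\omega_k,u\rangle|\le1\}\Big).
\tag{7}
$$

Here $|c_m|\le C(m+1)^{-7}$. Neither $c_m$ nor $g_m$ depends on $A$, and the law of the $\omega_k$ does not depend on $u$.

Let $\mathcal G_m$ be the class of functions of $u$ that appear inside the $m$th expectation, as $\omega_1,\dots,\omega_{N_m}$ range over $\mathbb R^d$. By (F2), the slab indicators have entropy at most $Cd\log(4/s)$. Approximating each of the $N_m$ indicators to within $s/(4(m+1)^2)$ and using the Lipschitz bound on $g_m$ gives

$$
H_{\mathcal G_m}(s)\le CN_m\,d\log\frac{2(m+1)}s .
$$

By (5), (6) and (F1),

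$$
\mathcal U(\mathcal W\mathcal G_m)\le Cnd\,(m+1)^5\log(2+\Lambda).
$$

Multiply (7) by $\psi_\lambda(\langle v,u\rangle)$. This writes every basic kernel as $\sum_mc_mh_m$, where $h_m$ is a mixture of members of $\mathcal W\mathcal G_m$. Consequently,

$$
\mathcal U(\mathcal K_\Lambda)\le\sum_{m\ge0}|c_m|\,\mathcal U(\mathcal W\mathcal G_m)
\le Cnd\log(2+\Lambda)\sum_{m\ge0}(m+1)^{-2}.
$$

**Step 3: the case $1\le d\le65$.** Here counting parameters is enough. Let $k=\max(d,2)$. The profile $\phi_k$ is $1$-Lipschitz. The decay of the Fourier transform of the sphere gives $|\phi_k(r)|\le Cr^{-1/2}$ for $2\le k\le65$. Setting $\phi_k$ to zero beyond $r=C/s^2$ therefore changes it by at most $s/2$ and leaves a function of total variation at most $C/s^2$.

Total variation is unchanged by using $r^2$ as the argument. The functions $u\mapsto\|Au\|^2$ lie in a linear space of dimension at most $d^2\le65d$. By (F2), the class $\mathcal G=\{\phi_k(\|A\cdot\|):A\in\mathbb R^{d\times d}\}$ has $H_{\mathcal G}(s)\le Cd\log(2/s)$. Now apply (5), (6) and (F1). ∎

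#### A.2.4 Estimators

*Proof of Theorem 3.1.* In the RKHS of $p$, define

$$
\mu_p=\mathbb E[R\,p(\cdot,W)],\qquad
\widehat\mu_p=\frac1n\sum_iR_i\,p(\cdot,W_i),\qquad
\Delta=\sup_{p\in\mathcal P_\Lambda}\|\widehat\mu_p-\mu_p\|_p .
$$

Then $\theta(p)=\|\mu_p\|_p^2$. The quantity $\|\widehat\mu_p-\mu_p\|_p^2$ is the double integral of $p$ against a finite signed measure that does not depend on $p$. It is linear in $p$, so the supremum may be restricted to basic kernels. By dominated convergence it is continuous in $(A,v,\lambda)$. Hence $\Delta$ is a countable supremum and is measurable.

Symmetrization and Jensen's inequality give

$$
\mathbb E\Delta\le\frac2n\Big(\mathbb E\sup_p\sum_{i,j}\varepsilon_i\varepsilon_jR_iR_j\,p(W_i,W_j)\Big)^{1/2}.
$$

The diagonal terms sum to at most $n$. If $d=0$, there is one kernel and the remaining terms have mean zero. If $d\ge1$, apply Theorem 3.2 conditionally on the sample, with $t_i=\tau(W_i)$ and $b_{ij}=R_iR_jp_0(W_i,W_j)$. In both cases,

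$$
\mathbb E\Delta\le C\sqrt{\frac{1+d\log(2+\Lambda)}n}.
$$

Replacing one observation changes $\Delta$ by at most $2/n$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$
\Delta\le\mathbb E\Delta+\sqrt{2\log(1/\delta)/n}\le C\rho(\delta).
$$

Put $V=\|\widehat\mu_p\|_p^2$ and $D=n^{-1}\sum_iR_i^2p(W_i,W_i)$. Both lie in $[0,1]$, and $\widehat\theta(p)-V=(V-D)/(n-1)$. So $|\widehat\theta(p)-V|\le2/n$. Since $|\sqrt V-\sqrt{\theta(p)}|\le\Delta$, we obtain

$$
|\widehat\theta(p)-\theta(p)|\le2\Delta\sqrt{\theta(p)}+\Delta^2+\frac2n,
\qquad
\Big|\sqrt{\widehat\theta(p)_+}-\sqrt{\theta(p)}\Big|\le\Delta+\sqrt{\frac2n}.
$$

These imply (3) and (4), because $\rho(\delta)^2\ge1/n$. ∎

#### A.2.5 Calibration Tests

*Proof of Corollary 3.3.* Under local calibration, the original and resampled label vectors are i.i.d. given $W_1,\dots,W_n$. So $T,T_1,\dots,T_B$ are exchangeable, and the test has level $\alpha$.

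For the second claim, put $\delta=\alpha\beta/4$ and let $r$ be the right side of (4). Under any distribution of the data, each resampled data set is an i.i.d. sample from a locally calibrated distribution. Hence $\mathbb P(T_b>r^2)\le\delta$.

Let $N=\#\{b:T_b>r^2\}$ and $k=\lfloor\alpha(B+1)\rfloor$, so that $k\ge\alpha(B+1)/2$. Markov's inequality gives

$$
\mathbb P(N\ge k)\le B\delta/k\le\beta/2 .
$$

With probability at least $1-\beta$, therefore, $N\le k-1$ and (4) holds for the original sample. On this event, $\kappa>2r$ implies $T>r^2$. Then $1+\#\{b:T_b\ge T\}\le k$, and the test rejects. Finally, $\rho(\delta)\le2\rho(\alpha\beta)$. ∎

*Proof of Theorem 3.4.* Let $P_0$ be the distribution under which $Y$ is a fair coin independent of $X$. Put $a=\max(1,\Lambda/2)$. For $a\le\|\xi\|\le2a$ and $0<\eta\le1/8$, define $P_\xi$ by

$$
P_\xi(Y=1\mid X)=\tfrac12+\eta h_\xi(X),\qquad h_\xi(x)=\cos\langle\xi,x\rangle-e^{-\|\xi\|^2/2}.
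$$

These probabilities lie in $[1/4,3/4]$. Since $\mathbb Eh_\xi(X)=0$, the model $\widehat f\equiv1/2$ is calibrated on average. For all $\xi,\xi'\in\mathbb R^d$,

$$
G(\xi,\xi'):=\mathbb E[h_\xi(X)h_{\xi'}(X)]
=e^{-(\|\xi\|^2+\|\xi'\|^2)/2}\big(\cosh\langle\xi,\xi'\rangle-1\big)\in[0,1].
$$

**Step 1: size of the signal.** Let $b=\|\xi\|$ and $v=\xi/b$. Take $\lambda=b$ if $\Lambda\ge2$, and $\lambda=0$ otherwise. In both cases $\lambda\le\Lambda$ and $|\lambda-b|\le2$. The kernel

$$
K(u)=\psi_\lambda(\langle v,u\rangle)=\mathbb E_{s\sim\mathcal N(\lambda,1)}\cos(s\langle v,u\rangle)
$$

belongs to $\mathcal K_\Lambda$. Since $h_\xi$ is even and centered, under $P_\xi$ we have

$$
\theta(K)=\eta^2\,\mathbb E_sG(\xi,sv)^2,\qquad
G(\xi,sv)=\tfrac12e^{-(s-b)^2/2}(1-e^{-sb})^2 .
$$

The event $s\in[b,b+1]$ has probability at least $c$. On this event $G(\xi,sv)\ge c$, because $b\ge1$. Thus $\sup_p\sqrt{\theta(p)}\ge c\eta$.

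**Step 2: the dimension term.** Suppose that $4n\eta^2\le c_1d\log(2a)$, where $c_1\le1/2$ is a small absolute constant. Draw $\xi,\xi'$ independently and uniformly from the annulus $\{a\le\|\xi\|\le2a\}$, and let $\overline P=\mathbb E_\xi P_\xi^{\otimes n}$. The likelihood ratio of one observation is $1+2\eta(2Y-1)h_\xi(X)$. Therefore

$$
1+\chi^2(\overline P,P_0^{\otimes n})=\mathbb E\big(1+4\eta^2G(\xi,\xi')\big)^n
\le\mathbb E\exp\big(c_1d\log(2a)\,G(\xi,\xi')\big).
\tag{8}
$$

Let $D=\min(\|\xi-\xi'\|,\|\xi+\xi'\|)$. Comparing volumes gives $\mathbb P(D<\sqrt a/10)\le2(10\sqrt a)^{-d}$. As $G\le1$, this event contributes at most

$$
2(10\sqrt a)^{-d}(2a)^{d/2}=2(\sqrt2/10)^d<0.3
$$

to the right side of (8).

Let $\zeta$ be the cosine of the angle between $\xi$ and $\xi'$. The inequality $\cosh t-1\le t^2e^{|t|}/2$ gives $G\le8a^4\zeta^2e^{-D^2/2}$. On the event $D\ge\sqrt a/10$, it follows that

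$$
G\log(2a)\le8a^4\log(2a)\,e^{-a/200}\zeta^2\le C_1\zeta^2
$$

for an absolute constant $C_1$. The variable $\zeta$ is distributed as one coordinate of a uniform unit vector, so $\mathbb E(d\zeta^2)^k\le(2k-1)!!$. For small enough $c_1$, this event therefore contributes at most

$$
\mathbb Ee^{c_1C_1d\zeta^2}\le(1-2c_1C_1)^{-1/2}\le1.2 .
$$

Hence $\chi^2\le1/2$, and the total variation distance is less than $1/2$. Every test of level at most $1/4$ then has Type-II error greater than $1/4\ge\beta$ under some $P_\xi$.

**Step 3: the confidence term.** Fix one $\xi$. The symmetrized Kullback–Leibler divergence between $\mathrm{Bernoulli}(1/2)$ and $\mathrm{Bernoulli}(1/2+t)$ equals $t\log\frac{1+2t}{1-2t}$. This is at most $6t^2$ for $|t|\le1/4$. The symmetrized divergence between $P_0^{\otimes n}$ and $P_\xi^{\otimes n}$ is therefore at most $24n\eta^2$.

If a test has errors at most $\alpha$ and $\beta$, the data processing inequality gives

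$$
24n\eta^2\ge(1-\alpha-\beta)\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\ge\frac14\log\frac1{\alpha\beta}.
$$

This is impossible if $n\eta^2\le\frac1{100}\log\frac1{\alpha\beta}$.

Take the largest $\eta\le1/8$ allowed by Step 2 or Step 3. Since $\log(2a)\ge\frac12\log(2+\Lambda)$, we have $\eta\ge c\min\{1,\rho(\alpha\beta)\}$. Step 1 completes the proof. ∎

#### A.2.6 Stationary Kernels

*Proof of Corollary 3.5.* By Bochner's theorem, $K(u)=\mathbb E\cos\langle\omega,u\rangle$ for some random vector $\omega$. Let $\gamma\sim\mathcal N(0,1)$ and $\Lambda=(2S+4)n$. Then

$$
\widetilde K(u):=\mathbb EK\big((1+\gamma/\Lambda)u\big)=\mathbb E\,\psi_\Lambda(\langle\omega/\Lambda,u\rangle)
$$

belongs to $\mathcal K_\Lambda$. Using $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, we get

$$
\|\widetilde K-K\|_\infty\le\frac{2S\,\mathbb E|\gamma|}\Lambda+2\,\mathbb P(|\gamma|>\Lambda/2)\le\frac{2S+4}\Lambda=\frac1n .
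$$

Replacing $K$ by $\widetilde K$ changes each of $\theta$ and $\widehat\theta$ by at most $1/n$. Apply Theorem 3.1 with this $\Lambda$, and absorb these errors into the constant. ∎

*Proof of Proposition 3.6.* Put $Q=\lfloor n^{1/20}\rfloor$. Then $Q\ge d$, and the hypothesis on $n$ lets us assume that $Q$ exceeds any given absolute constant. Let $X$ be uniform on $\{-Q,\dots,Q\}^d$, let $\widehat f\equiv1/2$, and let $Y$ be an independent fair coin. Write $\varepsilon_i=2Y_i-1$ and

$$
\eta^2=\frac{d\log Q}{28n}.
$$

Then $\eta<1$, $n\eta^2\le Q^2$ and $n\eta^4\le Q^{-16}$.

On the torus $[-\pi,\pi)^d$ with its uniform probability measure, consider the positive, even trigonometric polynomial

$$
w(\omega)=\prod_{i=1}^n\big(1+\eta\varepsilon_i\cos\langle\omega,X_i\rangle\big).
$$

Denote its Fourier coefficients, which are real, by $w_k$ for $k\in\mathbb Z^d$.

**Step 1: the nonzero frequencies have small coefficients.** We have $\sum_kw_k^4=\mathbb E_\omega\prod_{a=1}^4w(\omega_a)$, where $\omega_1,\omega_2,\omega_3$ are independent and uniform, and $\omega_4=-\omega_1-\omega_2-\omega_3$.

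Let $D(\omega)=\mathbb E\cos\langle\omega,X\rangle$. For fixed frequencies, the expectation of $\prod_aw(\omega_a)$ over the sample is the $n$th power of a nonnegative number that is at most

$$
1+\frac{\eta^2}2\sum_{a<b}\big(|D(\omega_a+\omega_b)|+|D(\omega_a-\omega_b)|\big)+\eta^4\le1+7\eta^2 .
$$

Each $\omega_a\pm\omega_b$ is uniform, and Parseval's identity gives $\mathbb E_\omega D(\omega)^2\le Q^{-d}$. So all twelve values of $|D|$ are at most $Q^{-d/4}$, except with probability at most $12Q^{-d/2}$. Since $d\ge64$,

$$
\mathbb E\sum_kw_k^4\le\exp\big(6Q^{2-d/4}+Q^{-16}\big)+12Q^{-d/2}e^{7n\eta^2}\le1+CQ^{-14}.
$$

Also $\mathbb Ew_0=1$. By Jensen's inequality, both $\mathbb E\sum_{k\ne0}w_k^4$ and $\operatorname{Var}(w_0)$ are at most $CQ^{-14}$. Therefore the event

$$
\mathcal E=\Big\{\tfrac12\le w_0\le2,\quad\max_{k\ne0}|w_k|\le Q^{-2}\Big\}
$$

satisfies $\mathbb P(\mathcal E^c)\le CQ^{-6}$.

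**Step 2: a kernel of small sensitivity.** Let $h(u)=\prod_{a=1}^d(1-|u_a|)_+$ and $\chi(u)=e^{-\|u\|^2/(2dQ^2)}$. Define

$$
J(u)=\sum_k\frac{w_k}{w_0}h(u-k),\qquad K=\chi J .
$$

The Fourier transform of $J$ is $w\widehat h/w_0\ge0$, and $J(0)=1$. So $J$ and $K$ are continuous and positive semidefinite, with $|J|\le1$ and $K(0)=1$.

Consider derivatives along a ray with respect to the logarithm of the scale. For $\chi$, this derivative is at most $1$ in absolute value. For $h$, it vanishes outside the unit cube, and inside the cube its absolute value is

$$
\sum_a|u_a|\prod_{b\ne a}(1-|u_b|)\le1 .
$$

On $\mathcal E$, the function $J-h$ is the multilinear interpolation of values bounded by $2Q^{-2}$. It is thus $4Q^{-2}$-Lipschitz for the $\ell_1$ norm. Since $\|u\|_1\chi(u)\le dQ\le Q^2$, the product rule gives $\sigma(K)\le1+1+4=6$ on $\mathcal E$.

**Step 3: the estimator is large.** For $i\ne j$, averaging over the signs gives

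$$
\mathbb E_\varepsilon[\varepsilon_i\varepsilon_jw_{X_i-X_j}]
=\eta^2\,\mathbb E_\omega\big[\cos\langle\omega,X_i\rangle\cos\langle\omega,X_j\rangle\cos\langle\omega,X_i-X_j\rangle\big]\ge\frac{\eta^2}4 .
$$

The inequality follows from the identity $4\cos s\cos t\cos(s-t)=1+\cos2s+\cos2t+\cos2(s-t)$, in which each term on the right has nonnegative mean. Since $\chi(X_i-X_j)\ge e^{-2}$ and $R_i=\varepsilon_i/2$,

$$
\mathbb E[w_0\widehat\theta(K)]\ge e^{-2}\eta^2/16 .
$$

On $\mathbb Z^d$, the kernel $K$ agrees with a probability mixture of the functions $\chi(u)\cos\langle\omega,u\rangle$, $\omega\in[-\pi,\pi)^d$. By Example 2, this mixture lies in $\mathcal K_{\pi dQ}$. Integrating the tail bound (3) with $\theta=0$ gives $\|\widehat\theta(K)\|_{L^4}\le C\eta^2$. By Hölder's inequality,

$$
\mathbb E\big[w_0|\widehat\theta(K)|\mathbf 1_{\mathcal E^c}\big]
\le\|w_0\|_{L^4}\,\|\widehat\theta(K)\|_{L^4}\,\mathbb P(\mathcal E^c)^{1/2}\le C\eta^2Q^{-3}.
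$$

For large $Q$, we conclude that

$$
2\,\mathbb E\sup_{\sigma(K')\le6}|\widehat\theta(K')|
\ge\mathbb E\big[w_0\widehat\theta(K)\mathbf 1_{\mathcal E}\big]\ge c\eta^2\ge c\,\frac{d\log n}n .
$$

∎
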